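\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\bigskip}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbf E}
\newcommand{\One}{\mathbf 1}
\newcommand{\D}{\mathrm d}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\Tb}{\overline T}
\newcommand{\past}[1]{{\downarrow}#1}

\begin{document}

\title{Random Stopping Times in\\ Partially Ordered Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized, behavior, and mixed stopping times are equivalent when time is $\N$.
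We let time be any countable partially ordered set with a least element and finite pasts,
and characterize the filtrations for which this remains true.
We then characterize the time sets.
The equivalence holds for all filtrations that satisfy a conditional independence property
if and only if time is a meet-semilattice with no crown.
If behavior stopping times are left out, the absence of crowns alone is necessary and sufficient.
\end{abstract}

\section{Introduction}

A decision maker who wishes to stop at random can do so in three ways.
She can specify the probability of stopping at each date (a randomized stopping time, Chalasani and Jha (2001)),
hold a lottery at each date she reaches (a behavior stopping time, Yasuda (1985)),
or draw one stopping time at the outset (a mixed stopping time, Aumann (1964)).
Solan, Tsirelson, and Vieille (2012, Theorem 1) proved that for every filtration indexed by $\N$
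the three notions generate the same joint distributions of the state and the date,
namely, all the stopping measures.
For linearly ordered continuous time see Baxter and Chacon (1977) and Shmaya and Solan (2014).

When the decision maker also chooses what to observe next, the dates are only partially ordered;
see Krengel and Sucheston (1981), Mandelbaum and Vanderbei (1981), and Washburn and Willsky (1981).
The equivalence may then fail (Mazziotto and Millet (1986)).
The strongest positive results known to us concern the plane.
Millet (1985) studied randomized tactics under conditional independence.
Under the weaker hypothesis of conditional qualitative independence,
Dalang, Trotter, and de Werra (1988), for finite probability spaces, and Dalang (1988), in general,
proved that the extreme randomized stopping times on $\N^2$ are nonrandom.
Under the same hypothesis Nualart (1992) obtained the correspondence between stopping measures
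and mixed stopping times on $\N^2$, and extended the result on extreme points to $\R_+^2$.

In this paper we determine the scope of the equivalence in discrete time,
that is, on countable partially ordered sets with a least element and finite pasts.
Our first main result gives a necessary and sufficient condition on the filtration, valid for every such set.
The condition always holds on $\N$, so the result contains the theorem of Solan, Tsirelson, and Vieille.
On a meet-semilattice with no crown the condition reduces to a separation property of events.
On $\N^2$ this property is conditional qualitative independence,
so the discrete-time results of Dalang and Nualart follow as well.

Our second main result identifies the time sets on which the equivalence holds for a whole class of filtrations.
It is summarized in the following table.
A filtration is called Markov if the information in any two finite initial sets of dates
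is conditionally independent given the information in their intersection.
\begin{center}
\small
\begin{tabular}{l|l|l}
 & all three notions & randomized and mixed\\
\hline
all complete filtrations & chains & no three incomparable dates\\
all Markov filtrations & meet-semilattices with no crown & no crown
\end{tabular}
\end{center}
Each entry is necessary and sufficient.
The second row includes time sets that embed in no $\N^d$.
We do not treat continuous time, and we show by an example that the second row is false if pasts may be infinite.

Section \ref{sec:time} contains the order-theoretic material, which involves no probability.
In Section \ref{sec:model} we define the three notions and state the first main result,
and Section \ref{sec:proof} is devoted to its proof.
The second main result and the example appear in Section \ref{sec:class}.
Section \ref{sec:games} draws consequences for stopping problems and stopping games.

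\section{Partially Ordered Time Sets}\label{sec:time}

\begin{definition}
A \emph{time set} is a countable partially ordered set $T$ with a least element $0$,
in which the \emph{past} $\past t:=\{s\colon s\le t\}$ of every date $t$ is finite.
\end{definition}

We add a greatest element, and write $\Tb:=T\cup\{\infty\}$ and $\past\infty:=\Tb$.
We call $t$ a \emph{successor} of $s$, and write $s\lessdot t$, if $s<t$ and no element of $\Tb$ lies strictly between them.
Every $s\in T$ has a successor. If $s$ is maximal in $T$ its only successor is $\infty$;
otherwise all its successors are in $T$.
An \emph{initial set} is a finite nonempty set $D\subseteq T$ that contains the past of each of its elements.
The time set is a \emph{semilattice} if every two dates $s,t$ have a greatest lower bound $s\wedge t$.

\begin{definition}
A \emph{crown} consists of dates $x_1,\dots,x_k,y_1,\dots,y_k$, with $k\ge3$, such that
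$x_i\le y_j$ if and only if $i\in\{j,j+1\}$. Indices are taken modulo $k$.
\end{definition}

The $2k$ dates of a crown are necessarily distinct, and the $x_i$ are pairwise incomparable.
Finite lattices with no crown are known as dismantlable lattices (Kelly and Rival (1974)).

Chains and rooted trees have no crown, because their pasts are chains.
Neither does $\N^2$. Indeed, given a crown, choose $y_j$ with the smallest first coordinate.
Whichever of $x_j,x_{j+1}$ has the smaller second coordinate would lie below all of $y_{j-1},y_j,y_{j+1}$.
In $\N^3$, the unit vectors and their pairwise sums form a crown.
The next example shows that dimension is not the issue.

\begin{example}\label{ex:intervals}
Let $\mathcal I$ consist of the intervals $[a,b]$ with integer endpoints $a<b$
and the singletons $\{n-\frac12\}$, $n\in\Z$. Put $J<J'$ if $\max J<\min J'$.
There is no crown in $\mathcal I$: whichever of $x_1,x_3$ ends first would lie below both $y_1$ and $y_2$.
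Two incomparable members intersect. The one that starts first is an interval $[a,b]$,
and their greatest lower bound is $\{a-\frac12\}$.

The members of $\mathcal I$ contained in $(0,\infty)$ therefore form a time set that is a semilattice with no crown.
It contains a copy of every finite interval order.
These orders have unbounded dimension (Bogart, Rabinovitch, and Trotter (1976)), so it embeds in no $\N^d$.
\end{example}

We use the following theorem of Hoffman, Kolen, and Sakarovitch (1985).
Suppose that a finite $0$--$1$ matrix $(a_{ij})$ has no submatrix that is, up to permutations of rows and columns,
the incidence matrix of a cycle of length at least $3$.
Then its rows and columns can be ordered so that
\begin{equation}\label{eq:gamma}
a_{ij}=a_{ij'}=a_{i'j}=1\ \Longrightarrow\ a_{i'j'}=1,\qquad\forall i<i',\ j<j'.
\end{equation}

\begin{lemma}\label{lem:ear}
Let $T$ be a time set with no crown, let $n\ge2$, and let each of $E_1,\dots,E_n$ be the intersection
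of a finite nonempty family of pasts of dates in $T$.
Then there are $i\ne j$ such that $E_i\cap E_l\subseteq E_j$ for every $l\ne i$.
\end{lemma}

\begin{proof}
Let $S$ be the set of dates that lie in $E_i$ for at least two indices $i$. It is finite and contains $0$.
Let $V$ be the finite set of dates whose pasts are used to form $E_1,\dots,E_n$.
As there is no crown, the matrix $(\One_{\{x\le v\}})_{x\in S,v\in V}$ can be ordered so that \eqref{eq:gamma} holds.
Let $x$ index the first row.
By \eqref{eq:gamma}, the sets $S\cap\past v$ with $v\in V$ and $v\ge x$ are nested.
If $x\in E_i$, then $S\cap E_i$ is an intersection of such sets, and hence is one of them.
Since $x\in S$, there are $i\neq j$ with $S\cap E_i\subseteq S\cap E_j$.
For $l\ne i$ we get $E_i\cap E_l\subseteq S\cap E_i\subseteq E_j$.
\end{proof}

In particular, in a semilattice with no crown, every finite set $U$ of at least two dates contains dates $e\ne v$ such that
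\begin{equation}\label{eq:ear}
e\wedge u\le e\wedge v,\qquad\forall u\in U\setminus\{e\}.
\end{equation}

\section{Random Stopping Times}\label{sec:model}

Let $T$ be a time set and $(\Om,\F,P)$ a probability space.
A \emph{filtration} is a family $(\F_t)_{t\in T}$ of sub-$\sigma$-algebras of $\F$ with $\F_s\subseteq\F_t$ whenever $s\le t$.
We put $\F_\infty:=\F$.
The filtration is \emph{complete} if $\F_0$ contains all null sets of $\F$; this is assumed only where stated.
A \emph{stopping time} is a map $\sigma:\Om\to\Tb$ with $\{\sigma=t\}\in\F_t$ for all $t$.
We write $(I,\B,\lambda)$ for $[0,1]$ with its Borel sets and Lebesgue measure.

Each of the three notions below determines the probability $\rho_t(\om)$ of stopping at $t\in\Tb$ in state $\om$.
Following Solan, Tsirelson, and Vieille (2012), its \emph{detailed distribution} is the probability measure $\nu$ on $\Om\times\Tb$ given by
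\begin{equation}\label{eq:detailed}
\nu(A\times\{t\})=\E[\One_A\rho_t],\qquad\forall A\in\F,\ t\in\Tb,
\end{equation}
and the functions $\rho_t$ are the \emph{densities} of $\nu$.

\subsection{Randomized Stopping Times}

\begin{definition}
A \emph{randomized stopping time} is a family $(\rho_t)_{t\in\Tb}$ of nonnegative functions whose sum is $1$ everywhere,
such that each $\rho_t$ is $\F_t$-measurable.
\end{definition}

Here the densities are the functions $\rho_t$ themselves.

\subsection{Behavior Stopping Times}

\begin{definition}
A \emph{behavior stopping time} specifies for each $t\in T$ nonnegative $\F_t$-measurable functions $\beta_{t,u}$,
where $u=t$ or $t\lessdot u$, with $\sum_u\beta_{t,u}=1$ everywhere.
\end{definition}

In state $\om$ the decision maker performs a random walk that starts at $0$.
At $t$ she stops with probability $\beta_{t,t}(\om)$, and moves to the successor $u$ with probability $\beta_{t,u}(\om)$.
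The outcome is $\infty$ if she reaches $\infty$ or never stops.
The probability $p_t$ of visiting $t\in T$ and the density $\rho_t$ satisfy
\begin{equation}\label{eq:walk}
p_t=\One_{\{t=0\}}+\sum_{s\lessdot t}p_s\beta_{s,t},\qquad\rho_t=p_t\beta_{t,t}.
\end{equation}
By induction both are $\F_t$-measurable.
For $T=\N$ this is the usual notion, with hazard rates $\beta_{n,n}$.
In general it is a randomized form of the tactics of Krengel and Sucheston (1981).

\subsection{Mixed Stopping Times}

\begin{definition}
A \emph{mixed stopping time} is a jointly measurable map $\mu:I\times\Om\to\Tb$
all of whose sections $\mu(r,\cdot)$ are stopping times.
\end{definition}

Its densities are $\rho_t(\om)=\lambda(\{r\colon\mu(r,\om)=t\})$.

\subsection{Equivalence between Random Stopping Times}

Random stopping times with the same detailed distribution are called \emph{equivalent}.
A \emph{stopping measure} is a measure $\nu$ of the form \eqref{eq:detailed} in which each $\rho_t$ is
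nonnegative and $\F_t$-measurable, and $\sum_{t\in\Tb}\rho_t=1$ a.s.
We compare four conditions on a probability measure $\nu$ on $\Om\times\Tb$:
\begin{enumerate}
\item[(a)] it is a stopping measure;
\item[(b)] some randomized stopping time has detailed distribution $\nu$;
\item[(c)] some behavior stopping time has detailed distribution $\nu$;
\item[(d)] some mixed stopping time has detailed distribution $\nu$.
\end{enumerate}

For $t\in\Tb$ let $L_t$ be the space of bounded $\F_t$-measurable functions, identified when equal a.s.,
and let $L_t^+$ be its nonnegative cone. For a finite set $U\subseteq T$ put
\[
L(U):=\sum_{u\in U}L_u,\qquad L^+(U):=\sum_{u\in U}L_u^+ .
\]

\begin{definition}
The filtration has the \emph{splitting property} if
\begin{equation}\label{eq:split}
L_t^+\cap L(D)\subseteq L^+(D\cap\past t)
\end{equation}
for every $t\in\Tb$ and every initial set $D$.
\end{definition}

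\begin{definition}\label{def:sep}
The filtration has the \emph{separation property} if the following holds.
Let $m\le t$ be dates in $T$, and let $U\subseteq T$ be a finite nonempty set
with $\past u\cap\past t\subseteq\past m$ for all $u\in U$.
Let $A\in\F_t$ and $B=\bigcap_{u\in U}B_u$, where $B_u\in\F_u$.
If $P(A\cap B)=0$, then there is $C\in\F_m$ with $P(A\setminus C)=P(B\cap C)=0$.
\end{definition}

We can now state the first main result.

\begin{theorem}\label{th:1}
Consider the following statements about a filtration on a time set $T$.
\begin{enumerate}
\item[(i)] Conditions (a), (b), (c), and (d) are equivalent.
\item[(ii)] The filtration has the splitting property.
\item[(iii)] The filtration has the separation property.
\end{enumerate}
For every $T$, statements (i) and (ii) are equivalent, and they imply (iii).
If $T$ is a semilattice with no crown, all three are equivalent.
\end{theorem}

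We will see in Section \ref{sec:class} that on every other time set some filtration satisfies (iii) and not (i).

On a chain every initial set is a past $\past d$, and \eqref{eq:split} reads $L_t^+\cap L_d\subseteq L^+_{\min\{t,d\}}$.
This always holds, and we recover the theorem of Solan, Tsirelson, and Vieille.

On $\N^2$ it suffices to check the separation property for singletons $U$,
since by distributivity $U$ may be replaced by its least upper bound.
The property then says that a.s.\ disjoint events $A\in\F_t$ and $B\in\F_u$ are separated by an event of $\mathcal G:=\F_{t\wedge u}$.
This is equivalent to conditional qualitative independence, which requires for all $A\in\F_t$ and $B\in\F_u$ that
$P(A\cap B\mid\mathcal G)>0$ a.s.\ on $\{P(A\mid\mathcal G)P(B\mid\mathcal G)>0\}$.
In one direction take $C=\{P(A\mid\mathcal G)>0\}$;
in the other, separate $A\cap\{P(A\cap B\mid\mathcal G)=0\}$ from $B$.

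In general, singletons do not suffice.
Let $T$ consist of $0$ and three incomparable dates. Let $\F_0$ be trivial, and let the other three $\sigma$-algebras
be generated by $\xi$, $\xi'$, and $\xi\xi'$, where $\xi,\xi'$ are independent fair signs.
They are pairwise independent, yet no event of $\F_0$ separates $\{\xi=-1\}$ from $\{\xi'=-1\}\cap\{\xi\xi'=-1\}$.

\section{Proof of Theorem \ref{th:1}}\label{sec:proof}

We begin with the implications that need no assumption.
For $T=\N$ they are due to Solan, Tsirelson, and Vieille.

\begin{lemma}\label{lem:easy}
For every filtration, (c) implies both (b) and (d), and each of (b) and (d) implies (a).
\end{lemma}

\begin{proof}
By \eqref{eq:walk}, (c) implies (b), and plainly (b) implies (a).

Let $\beta$ be a behavior stopping time.
Take independent uniform $[0,1)$-valued variables $(R_t)_{t\in T}$ on $(I,\B,\lambda)$.
For each $t$, cut $[0,1)$ into consecutive half-open intervals of lengths $\beta_{t,u}(\om)$, using a fixed enumeration of the indices $u$.
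Let $a_t(r,\om)$ be the index of the interval that contains $R_t(r)$. This map is $(\B\times\F_t)$-measurable.
Start at $0$ and move repeatedly from $t$ to $a_t(r,\om)$.
Let $\mu(r,\om)$ be the date $t$ reached at which $a_t(r,\om)=t$, or $\infty$ if there is none.
For $t\in T$ the set $\{\mu=t\}$ is determined by $(a_s)_{s\le t}$, so it belongs to $\B\times\F_t$.
For fixed $\om$ the $a_t$ are independent, so the path has the law of the walk defined by $\beta$.
Thus (c) implies (d).

Finally, let $\mu$ be a mixed stopping time with densities $\rho_t$, and put $Y:=\rho_t-\E[\rho_t\mid\F_t]$.
Then $Y$ is orthogonal to $\One_{\{\mu(r,\cdot)=t\}}$ for every $r$, and hence to $\rho_t$ by Fubini's theorem.
It is also orthogonal to $\E[\rho_t\mid\F_t]$. So $Y=0$ a.s., and (d) implies (a).
\end{proof}

Statement (i) therefore amounts to the implication from (a) to (c).

\begin{lemma}\label{lem:nec}
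If (a) implies (c), then the filtration has the splitting property.
\end{lemma}

\begin{proof}
Let $f\in L_t^+$ satisfy $f=\sum_{u\in D}f_u$ with $f_u\in L_u$.
We may assume that $t\notin D$, as otherwise there is nothing to prove.
Choose constants $c_u>\|f_u\|_\infty$ and let $c:=\sum_{u\in D}c_u$.
Put $\rho_u:=(c_u-f_u)/c$ for $u\in D$ and $\rho_t:=f/c$, and let all other densities vanish.
This defines a stopping measure. Let $\beta$ be a behavior stopping time with this detailed distribution.

The probability that the walk leaves $D$ from the date $s\in D$ is
\[
g_s:=p_s\sum_{w\notin D,\ s\lessdot w}\beta_{s,w}\in L_s^+ .
\]
The walk either stops in $D$, or leaves $D$ once and never returns.
Hence $\sum_{s\in D}g_s=1-\sum_{u\in D}\rho_u=f/c$.
A walk that leaves $D$ from a date $s\not\le t$ has its outcome outside $D\cup\{t\}$, so $g_s=0$ a.s.\ for such $s$.
Thus $f\in L^+(D\cap\past t)$.
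\end{proof}

For the converse we construct a flow that carries mass from $0$ to the dates where it is to stop.
The amount sent along each edge must be known at the lower end of the edge.

\begin{lemma}\label{lem:flow}
Assume the splitting property. Let $D$ be an initial set, and let $\rho_t\in L_t^+$, $t\in D$, satisfy $\sum_{t\in D}\rho_t\le1$.
Then there are $q_{s,t}\in L_s^+$, for $s\lessdot t$ in $D$, such that $q_{s,t}\le1$ and
\begin{equation}\label{eq:flow}
\One_{\{t=0\}}+\sum_{s\lessdot t}q_{s,t}\ \ge\ \rho_t+\sum_{u\in D,\ t\lessdot u}q_{t,u},\qquad\forall t\in D.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:split} with $t=\infty$, the function $1-\sum_{u\in D}\rho_u$ belongs to $L^+(D)$.
Adding its components to the $\rho_u$, we may assume that $\sum_{u\in D}\rho_u=1$.

We use induction on $|D|$, the case $D=\{0\}$ being trivial.
Let $t\ne0$ be maximal in $D$, and put $D':=D\setminus\{t\}$.
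Then $\rho_t=1-\sum_{u\in D'}\rho_u$ belongs to $L_t^+\cap L(D')$, and hence to $L^+(\past t\setminus\{t\})$.
Every $u<t$ satisfies $u\le s$ for some $s\lessdot t$. Grouping terms, we obtain
\[
\rho_t=\sum_{s\lessdot t}q_{s,t},\qquad q_{s,t}\in L_s^+,\qquad q_{s,t}\le\rho_t\le1 .
\]
This gives \eqref{eq:flow} at $t$.
Put $\rho'_s:=\rho_s+q_{s,t}$ if $s\lessdot t$, and $\rho'_s:=\rho_s$ for the other $s\in D'$.
Then $\rho'_s\in L_s^+$ and $\sum_{s\in D'}\rho'_s=1$.
The induction hypothesis for $\rho'$ supplies the remaining functions, and gives \eqref{eq:flow} on $D'$.
\end{proof}

\begin{lemma}\label{lem:suff}
If the filtration has the splitting property, then (a) implies (c).
\end{lemma}

\begin{proof}
Let $\nu$ be a stopping measure, with $[0,1]$-valued $\F_t$-measurable densities $\rho_t$.
Choose initial sets $D_n$ that increase to $T$, and let $q^n$ be given by Lemma \ref{lem:flow} for $D_n$.
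By a diagonal argument we may assume that, for all $s\lessdot t$ in $T$, the sequence $q^n_{s,t}$
converges weakly in $L^2(\Om,\F_s,P)$.
Let $q_{s,t}$ be a $[0,1]$-valued $\F_s$-measurable version of the limit.

The sum on the left of \eqref{eq:flow} has a fixed finite number of terms.
If the sum on the right is restricted to a fixed finite set of successors in $T$, the inequality holds for all large $n$,
and it passes to the weak limit. Letting this set increase, we obtain
\begin{equation}\label{eq:flow2}
\One_{\{t=0\}}+\sum_{s\lessdot t}q_{s,t}\ \ge\ d_t:=\rho_t+\sum_{u\in T,\ t\lessdot u}q_{t,u}\quad\text{a.s.},\qquad\forall t\in T.
\end{equation}

By induction on $|\past t|$ we define $\beta_{t,\cdot}$ so that a.s.
\begin{equation}\label{eq:goal}
p_t\beta_{t,t}=\rho_t,\qquad p_t\beta_{t,u}\ge q_{t,u}\quad\text{for all }u\in T\text{ with }t\lessdot u.
\end{equation}
Suppose that this has been done for all $s<t$.
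Then $p_t$ is defined by \eqref{eq:walk}, and $p_t\ge d_t$ a.s.\ by \eqref{eq:flow2}.
Fix a successor $t^+$ of $t$, and let $G:=\{p_t>0,\ p_t\ge d_t\}\in\F_t$.
On $G$ put $\beta_{t,t}:=\rho_t/p_t$, put $\beta_{t,u}:=q_{t,u}/p_t$ for each successor $u\ne t^+$,
and assign the remaining probability to $t^+$.
Off $G$ assign probability $1$ to $t^+$.
Then \eqref{eq:goal} holds on $G$. It also holds off $G$, where $p_t=d_t=0$ a.s.

By \eqref{eq:walk} and \eqref{eq:goal}, $\beta$ has the densities of $\nu$ at every $t\in T$, and therefore also at $\infty$.
\end{proof}

We have shown that (i) and (ii) are equivalent. We turn to (iii).

\begin{lemma}\label{lem:sep}
The splitting property implies the separation property.
\end{lemma}

\begin{proof}
Use the notation of Definition \ref{def:sep}, and put $D:=\past m\cup\bigcup_{u\in U}\past u$.
Then $D\cap\past t=\past m$.
Since $P(A\cap B)=0$, the function $|U|-\One_A-\sum_{u\in U}\One_{B_u}$ is a.s.\ nonnegative.
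By \eqref{eq:split} for $\infty$ and $D\cup\past t$, it equals $\sum_{s\in D\cup\past t}g_s$ with $g_s\in L_s^+$. Hence
\[
f:=\One_A+\sum_{s\in\past t\setminus D}g_s=|U|-\sum_{u\in U}\One_{B_u}-\sum_{s\in D}g_s
\]
belongs to $L_t^+\cap L(D)$. By \eqref{eq:split} again, $f\in L_m$.
Almost surely $f\ge1$ on $A$ and $f\le0$ on $B$, so we may take $C=\{f>0\}$.
\end{proof}

To prove the converse we first pass from events to functions.

\begin{lemma}\label{lem:interp}
Assume the separation property, and let $m,t,U$ be as in Definition \ref{def:sep}.
If $f\in L_t$ and $g\in L(U)$ satisfy $f+g\ge0$, then there is $h\in L_m$ with $f\ge h\ge-g$.
In particular, if $f+g=0$ then $f\in L_m$.
\end{lemma}

\begin{proof}
Let $h$ be the essential supremum of $\{h'\in L_m\colon h'\le f\}$. Then $h\in L_m$ and $h\le f$.
Write $g=\sum_{u\in U}g_u$ with $g_u\in L_u$, and suppose that $P(h+g<0)>0$.
Then there are rationals $c$ and $(c_u)_{u\in U}$ with $c+\sum_uc_u<0$ and
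\begin{equation}\label{eq:bad}
P(\{h<c\}\cap B)>0,\qquad\text{where }B:=\bigcap_{u\in U}\{g_u<c_u\}.
\end{equation}
The event $A:=\{f<c\}$ satisfies $P(A\cap B)=0$. Let $C\in\F_m$ be given by the separation property.
The function equal to $h$ on $C$ and to $c$ off $C$ belongs to $L_m$ and is a.s.\ at most $f$.
Hence $h\ge c$ a.s.\ off $C$. Since $P(B\cap C)=0$, this contradicts \eqref{eq:bad}.
\end{proof}

The next lemma completes the proof of Theorem \ref{th:1}.
Its first step is a dual form of the elimination argument in Vorob'ev's (1962) theorem on consistent marginals.

\begin{lemma}
On a semilattice with no crown, the separation property implies the splitting property.
\end{lemma}

\begin{proof}
\emph{Step 1: for every finite $U\subseteq T$, every nonnegative $f\in L(U)$ belongs to $L^+(U)$.}
We use induction on $|U|$, the case $|U|\le1$ being trivial.
Write $f=\sum_{u\in U}f_u$ with $f_u\in L_u$, and choose $e,v$ as in \eqref{eq:ear}.
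Apply Lemma \ref{lem:interp} to the dates $e\wedge v\le e$ and the set $U\setminus\{e\}$.
We obtain $h\in L_{e\wedge v}$ such that $f_e-h\ge0$ and $h+\sum_{u\ne e}f_u\ge0$.
The first function belongs to $L_e^+$. Since $h\in L_v$, the second belongs to $L(U\setminus\{e\})$,
and hence to $L^+(U\setminus\{e\})$ by induction. Their sum is $f$.

\emph{Step 2: for every $t\in T$ and every finite $U\subseteq T$,}
\[
L_t\cap L(U)\subseteq L(\{u\wedge t\colon u\in U\}).
\]
This is trivial if $U=\emptyset$ or $t\in U$. Otherwise we use induction on $|U|$.
Let $f=\sum_{u\in U}f_u\in L_t$ and put $f_t:=-f$, so that $\sum_{u\in U\cup\{t\}}f_u=0$.
Choose $e,v$ as in \eqref{eq:ear} for the set $U\cup\{t\}$. By Lemma \ref{lem:interp}, $f_e\in L_{e\wedge v}$.
If $e=t$, then $f\in L_{v\wedge t}$ and we are done.
If $v=t$, then $f_e\in L_{e\wedge t}$, and the induction hypothesis applies to $f-f_e\in L_t\cap L(U\setminus\{e\})$.
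If $e,v\in U$, then $f_e\in L_v$, and the induction hypothesis applies to $f\in L_t\cap L(U\setminus\{e\})$.

Now let $D$ be an initial set. For $t=\infty$, \eqref{eq:split} is Step 1.
For $t\in T$ we have $\{u\wedge t\colon u\in D\}=D\cap\past t$, so \eqref{eq:split} follows by applying Step 2 and then Step 1.
\end{proof}

\section{Time Sets and the Concept of Equivalence}\label{sec:class}

In this section we fix the time set and let the probability space and the filtration vary.
For an initial set $D$ put $\F_D:=\sigma(\F_t,\ t\in D)$.

\begin{definition}
A filtration is \emph{Markov} if, for all initial sets $D$ and $D'$, the $\sigma$-algebras $\F_D$ and $\F_{D'}$
are conditionally independent given $\F_{D\cap D'}$.
\end{definition}

Every filtration on a chain is Markov.
On any time set we obtain a Markov filtration by \emph{attaching} independent random variables to some of the dates,
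and letting $\F_t$ be generated by those attached to dates in $\past t$.

\begin{lemma}\label{lem:markov}
Every Markov filtration has the separation property.
\end{lemma}

\begin{proof}
In the notation of Definition \ref{def:sep}, let $D:=\past m\cup\bigcup_{u\in U}\past u$.
Then $B\in\F_D$ and $D\cap\past t=\past m$.
Hence $P(A\mid\F_m)P(B\mid\F_m)=P(A\cap B\mid\F_m)=0$ a.s., and we may take $C=\{P(A\mid\F_m)>0\}$.
\end{proof}

The second main result is the following classification.

\begin{theorem}\label{th:2}
Let $T$ be a time set.
\begin{enumerate}
\item Conditions (a)--(d) are equivalent for every filtration if and only if $T$ is a chain.
\item Conditions (a), (b), (d) are equivalent for every complete filtration
if and only if $T$ has no three pairwise incomparable dates.
\item Conditions (a)--(d) are equivalent for every Markov filtration if and only if $T$ is a semilattice with no crown.
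\item Conditions (a), (b), (d) are equivalent for every Markov filtration if and only if $T$ has no crown.
\end{enumerate}
In each part, if $T$ violates the condition, there is a counterexample on a finite probability space
in which every state has positive probability.
\end{theorem}

We first show that every crown is an obstruction.
For $k=3$ the argument uses an odd cycle of atoms, in the spirit of Dalang, Trotter, and de Werra (1988).

\begin{lemma}\label{lem:crown}
If $T$ has a crown, then (b) does not imply (d) for some Markov filtration on a finite set with the uniform distribution.
\end{lemma}

\begin{proof}
Let $P$ be uniform on $\Om=(\Z/3\Z)^k$, and attach the coordinate $\xi_i$ to $x_i$.
Then $\F_{y_j}=\sigma(\xi_j,\xi_{j+1})$. For $a\in\Z/3\Z$ define the \emph{cells}
\[
E_{j,a}:=\{\xi_j=\xi_{j+1}=a\}\quad(1\le j<k),\qquad E_{k,a}:=\{\xi_k=a,\ \xi_1=a+1\}.
\]
The cell $E_{j,a}$ is an atom of $\F_{y_j}$. Put $E_j:=\bigcup_aE_{j,a}$.
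No state lies in all of $E_1,\dots,E_k$.
Hence $\rho_{y_j}:=\One_{E_j}/(k-1)$, with the remaining weight on $\infty$, defines a randomized stopping time.

Suppose that $\mu$ is an equivalent mixed stopping time.
For almost every $r$, the event $\{\mu(r,\cdot)=y_j\}$ is contained in $E_j$, so it is a union of cells $E_{j,a}$.
Say that $r$ \emph{uses} these cells. The cells used by $r$ are pairwise disjoint.
Each of the $3k$ cells is used with probability $1/(k-1)$, so some $r$ uses at least $3k/(k-1)$ cells.

If $k=3$, arrange the nine cells in the cyclic order $E_{1,0},E_{2,0},E_{3,0},E_{1,1},\dots,E_{3,2}$.
Neighbors intersect, so at most $4<9/2$ cells are used.

If $k\ge4$, two cells whose first indices are neither equal nor cyclically adjacent are independent, and so they intersect.
The first indices of the used cells therefore lie in a pair $\{j,j+1\}$.
Each such cell prescribes the value of $\xi_{j+1}$, and two that prescribe the same value intersect.
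So at most $3<3k/(k-1)$ cells are used. In both cases we have a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
\emph{Part 1.} We saw that the splitting property always holds on a chain.
Conversely, let $s,t$ be incomparable and let $\xi$ be a fair sign.
Let $\F_u=\sigma(\xi)$ if $u\ge s$ or $u\ge t$, and let $\F_u$ be trivial otherwise.
Then $1+\xi\in L_t^+\cap L(\past s)$, whereas $L(\past s\cap\past t)$ contains only constants.
By Theorem \ref{th:1} the equivalence fails.

\emph{Part 2.} Suppose that no three dates are pairwise incomparable.
By Dilworth's (1950) theorem, $T$ is the union of two disjoint chains $T_1,T_2$, one of which may be empty.
By completeness, the densities of a stopping measure remain adapted when all weight is moved to $\infty$ on a null set.
So (a) implies (b).
Given a randomized stopping time $\rho$, we run the usual quantile construction from both ends of $I$.
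For $t\in T_i$ let $c_t:=\sum_{s\in T_i,\,s<t}\rho_s$, which is $\F_t$-measurable, and define the open intervals
\[
H_t:=(c_t,\ c_t+\rho_t)\quad(t\in T_1),\qquad H_t:=(1-c_t-\rho_t,\ 1-c_t)\quad(t\in T_2).
\]
They are pairwise disjoint because $\sum_{t\in T}\rho_t\le1$.
Put $\mu(r,\om):=t$ if $r\in H_t(\om)$, and $\mu(r,\om):=\infty$ if there is no such $t$.
This is a mixed stopping time equivalent to $\rho$. So (b) implies (d), which implies (a) by Lemma \ref{lem:easy}.

Conversely, let $t_1,t_2,t_3$ be pairwise incomparable.
Let $P$ be uniform on $\Om=\{1,2,3\}$, and put $A_i:=\Om\setminus\{i\}$ and $\F_u:=\sigma(A_i\colon t_i\le u)$.
The functions $\rho_{t_i}:=\frac12\One_{A_i}$ sum to $1$.
If $\mu$ were an equivalent mixed stopping time, then for almost every $r$ the events $\{\mu(r,\cdot)=t_i\}$
would partition $\Om$, and each would be $\emptyset$ or $A_i$. This is impossible, as $|\Om|$ is odd.

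\emph{Part 3.} Sufficiency follows from Lemma \ref{lem:markov} and Theorem \ref{th:1}.
If $T$ has a crown, Lemma \ref{lem:crown} applies.
If $T$ is not a semilattice, then for some $s,t$ the finite nonempty set $\past s\cap\past t$
has two distinct maximal elements $a,b$. Attach to them independent fair signs $\xi_a,\xi_b$.
Then $1+\xi_a\xi_b\in L_t^+\cap L(\past s)$.
No date in $\past s\cap\past t$ lies above both $a$ and $b$,
so every member of $L(\past s\cap\past t)$ is orthogonal to $\xi_a\xi_b$.
Thus \eqref{eq:split} fails, and by Theorem \ref{th:1} so does the equivalence.

\emph{Part 4.} Necessity is Lemma \ref{lem:crown}.
Suppose that $T$ has no crown and that the filtration is Markov.
Let $T^*$ be the family of intersections of finitely many (at least one) pasts of dates in $T$, ordered by inclusion.
It is a time set and a semilattice, and $t\mapsto\past t$ embeds $T$ in it.

The set $T^*$ has no crown. Otherwise, apply Lemma \ref{lem:ear} to the upper elements $Y_1,\dots,Y_k$ of a crown,
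and obtain $i\ne j$.
The lower elements $X_i\subseteq Y_i\cap Y_{i-1}$ and $X_{i+1}\subseteq Y_i\cap Y_{i+1}$
are then both contained in $Y_j$, which forces $j=i$.

The filtration $(\F_E)_{E\in T^*}$ extends the given one, and it is Markov.
Indeed, an initial set $\mathcal D$ of $T^*$ generates the $\sigma$-algebra $\F_D$,
where $D=\bigcup\mathcal D=\{t\in T\colon\past t\in\mathcal D\}$, and the map $\mathcal D\mapsto D$ preserves intersections.

A stopping measure $\nu$ for $T$ is a stopping measure for $T^*$ that gives no mass to $T^*\setminus T$.
By Part 3 it is the detailed distribution of a randomized and of a mixed stopping time on $T^*$.
In both, replace every outcome in $T^*\setminus T$ by $\infty$.
This gives a randomized and a mixed stopping time on $T$, with detailed distribution $\nu$.
So (a) implies (b) and (d), and Lemma \ref{lem:easy} gives the converse.
\end{proof}

Randomized and mixed stopping times make sense on every countable partially ordered set.
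The following example shows that without finite pasts they need not be equivalent,
even on a semilattice with no crown whose filtration is generated by independent variables.
It encodes a discrete form of the equation of Tsirelson (1975), which has no strong solution; see also Yor (1992).

\begin{example}
\upshape
Let $T$ consist of the members of $\mathcal I$ contained in $(-\infty,0]$, together with an added least element.
By Example \ref{ex:intervals} it is a semilattice with no crown.
Below, an interval is a nondegenerate interval that belongs to $T$.

Let $\ep=(\ep_n)_{n\le-1}$ be independent fair signs.
Independently, form a set $Z$ by including each interval $J$ independently with probability $\theta_J\in(0,1)$,
where $\sum_J\theta_J<\infty$.
Then $Z$ is a.s.\ finite, and every finite set has positive probability.
Let $\Om$ be the set of pairs $(\ep,Z)$ with $Z$ finite.
Attach $\ep_n$ to the date $\{3n-\frac12\}$, and $\One_{\{J\in Z\}}$ to the date $J$.

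For each $n\le-1$, declare $K_n:=[3n,3n+1]$ to be \emph{active}.
If $\ep_n=1$, declare $[3n+1,3n+3]$ active as well.
If $\ep_n=-1$, declare $[3n+1,3n+2]$ and $[3n+2,3n+3]$ active instead.
The active intervals tile $(-\infty,0]$, and each meets only its neighbors.
Put $\rho_J:=\frac12$ if $J$ is active and is a minimal element of $Z$, and $\rho_J:=0$ otherwise.
This function is $\F_J$-measurable.
The intervals with $\rho_J>0$ are active and pairwise intersect, so there are at most two of them.
Putting the remaining weight on $\infty$, we obtain a randomized stopping time.

Suppose that $\mu$ is an equivalent mixed stopping time.
Put $\varphi_J(r,\ep):=1$ if $\mu(r,(\ep,\{J\}))=J$, and $\varphi_J(r,\ep):=-1$ otherwise.
Let $J,J'$ be incomparable. No event of $\F_J$ distinguishes $(\ep,\{J\})$ from $(\ep,\{J,J'\})$.
Hence $\varphi_J(r,\ep)=1$ implies $\mu(r,(\ep,\{J,J'\}))=J$, and likewise for $J'$. Thus $\varphi_J+\varphi_{J'}\le0$.
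On the other hand, for almost every $\ep$ we have $\int_0^1\varphi_J(r,\ep)\,\D r=0$ for every active $J$.
So $\varphi_{J'}=-\varphi_J$ for almost all $(r,\ep)$ at which $J,J'$ are neighboring active intervals.
Counting the intervals between $K_n$ and $K_{n+1}$ and using Fubini's theorem,
we find $r$ such that the signs $a_n:=\varphi_{K_n}(r,\cdot)$ satisfy
\[
a_{n+1}=\ep_na_n\quad\text{a.s.},\qquad\forall n\le-2 .
\]
Since $\mu(r,\cdot)$ is a stopping time, $a_n$ is $\sigma(\ep_k,\ k\le n)$-measurable.
For $n\le-3$ we have $a_{-1}=a_n\ep_n\ep_{n+1}\cdots\ep_{-2}$.
Averaging over $\ep_{n+1}$ gives $\E[a_{-1}\mid\ep_{n+2},\dots,\ep_{-1}]=0$.
Letting $n\to-\infty$, martingale convergence yields $a_{-1}=0$ a.s., a contradiction.
\end{example}

\section{Stopping Problems and Stopping Games}\label{sec:games}

The expected payoff in a stopping problem is an affine function of the stopping measure,
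which explains the interest in extreme points.
The next result extends Dalang's (1988) theorem beyond $\N^2$.

\begin{corollary}
Let $T$ be a time set. Suppose that the filtration has the splitting property,
or that it is Markov and $T$ has no crown.
Then the extreme points of the set of stopping measures are exactly the detailed distributions of stopping times.
\end{corollary}

\begin{proof}
A stopping measure with $\{0,1\}$-valued densities is extreme.
Conversely, let $\nu$ be extreme, with densities $\rho_t$.
By Theorem \ref{th:1} or Theorem \ref{th:2}, it is the detailed distribution of a mixed stopping time $\mu$.
For $\theta\in(0,1)$ we have $\nu=\theta\nu_1+(1-\theta)\nu_2$,
where $\nu_1,\nu_2$ are the stopping measures induced by $\mu(\theta r,\om)$ and $\mu(\theta+(1-\theta)r,\om)$.
Hence $\nu_1=\nu$. Almost surely, then,
\[
\int_0^\theta\One_{\{\mu(r,\om)=t\}}\,\D r=\theta\rho_t(\om)
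\]
for all $t$ and all rational $\theta\in(0,1)$.
So $\One_{\{\mu=t\}}=\rho_t$ almost everywhere on $I\times\Om$ for all $t$,
and $\nu$ is the detailed distribution of $\mu(r,\cdot)$ for almost every $r$.
\end{proof}

Finally, consider players $j=1,\dots,n$, each with her own time set $T^j$ and her own filtration on $(\Om,\F,P)$.
If they stop at $\mathbf t=(t_1,\dots,t_n)$, player $j$ receives a random payoff $X^j_{\mathbf t}$,
where $\E[\sup_{\mathbf t}|X^j_{\mathbf t}|]<\infty$.
The players randomize independently.
A profile is an \emph{$\ep$-equilibrium} in a given type of random stopping times
if no player gains more than $\ep$ by deviating within that type.

\begin{corollary}
Let $\ep\ge0$. If every player's filtration has the splitting property,
then the set of $\ep$-equilibrium payoffs is the same in randomized, behavior, and mixed stopping times.
If every player's filtration is Markov and her time set has no crown,
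then this set is the same in randomized and mixed stopping times.
\end{corollary}

\begin{proof}
Let $\rho^i$ be the densities of player $i$'s random stopping time.
Given $\om$ the outcomes are independent, so player $j$'s expected payoff is
$\E\bigl[\sum_{\mathbf t}X^j_{\mathbf t}\prod_{i=1}^n\rho^i_{t_i}\bigr]$.
It depends only on the detailed distributions.
By Theorems \ref{th:1} and \ref{th:2}, each player has the same set of detailed distributions under each of the types in question.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Aumann R.J. (1964) Mixed and behavior strategies in infinite extensive games. In \emph{Advances in Game Theory}, Princeton University Press, 627--650.
\item Baxter J.R. and Chacon R.V. (1977) Compactness of stopping times. \emph{Z. Wahrsch. Verw. Gebiete} 40, 169--181.
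\item Bogart K.P., Rabinovitch I., and Trotter W.T. (1976) A bound on the dimension of interval orders. \emph{J. Combin. Theory Ser. A} 21, 319--328.
\item Chalasani P. and Jha S. (2001) Randomized stopping times and American option pricing with transaction costs. \emph{Math. Finance} 11, 33--77.
\item Dalang R.C. (1988) On infinite perfect graphs and randomized stopping points on the plane. \emph{Probab. Theory Related Fields} 78, 357--378.
\item Dalang R.C., Trotter L.E., and de Werra D. (1988) On randomized stopping points and perfect graphs. \emph{J. Combin. Theory Ser. B} 45, 320--344.
\item Dilworth R.P. (1950) A decomposition theorem for partially ordered sets. \emph{Ann. of Math.} 51, 161--166.
\item Hoffman A.J., Kolen A.W.J., and Sakarovitch M. (1985) Totally-balanced and greedy matrices. \emph{SIAM J. Algebraic Discrete Methods} 6, 721--730.
\item Kelly D. and Rival I. (1974) Crowns, fences, and dismantlable lattices. \emph{Canad. J. Math.} 26, 1257--1271.
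\item Krengel U. and Sucheston L. (1981) Stopping rules and tactics for processes indexed by a directed set. \emph{J. Multivariate Anal.} 11, 199--229.
\item Mandelbaum A. and Vanderbei R.J. (1981) Optimal stopping and supermartingales over partially ordered sets. \emph{Z. Wahrsch. Verw. Gebiete} 57, 253--264.
\item Mazziotto G. and Millet A. (1986) Points, lignes et syst\`emes d'arr\^et flous et probl\`eme d'arr\^et optimal. In \emph{S\'eminaire de Probabilit\'es XX}, Lecture Notes in Math. 1204, Springer.
\item Millet A. (1985) On randomized tactics and optimal stopping in the plane. \emph{Ann. Probab.} 13, 946--965.
\item Nualart D. (1992) Randomized stopping points and optimal stopping on the plane. \emph{Ann. Probab.} 20, 883--900.
\item Shmaya E. and Solan E. (2014) Equivalence between random stopping times in continuous time. arXiv:1403.7886.
\item Solan E., Tsirelson B., and Vieille N. (2012) Random stopping times in stopping problems and stopping games. arXiv:1211.5802.
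\item Tsirelson B. (1975) An example of a stochastic differential equation having no strong solution. \emph{Theory Probab. Appl.} 20, 416--418.
\item Vorob'ev N.N. (1962) Consistent families of measures and their extensions. \emph{Theory Probab. Appl.} 7, 147--163.
\item Washburn R.B. and Willsky A.S. (1981) Optional sampling of submartingales indexed by partially ordered sets. \emph{Ann. Probab.} 9, 957--970.
\item Yasuda M. (1985) On a randomized strategy in Neveu's stopping problem. \emph{Stochastic Process. Appl.} 21, 159--166.
\item Yor M. (1992) Tsirel'son's equation in discrete time. \emph{Probab. Theory Related Fields} 91, 135--152.
\end{list}

\end{document}
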